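# Learning Monotone Voting Trees: The Dimension Is Asymptotically the Number of Copeland Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

Procaccia, Zohar, Peleg and Rosenschein showed that voting trees of unrestricted size over $m$ alternatives have generalized dimension at least $2^{\lfloor m/2\rfloor-1}$. We ask what happens when the target tree must also satisfy standard axioms. We prove that the monotone, Pareto-efficient, Condorcet-consistent voting trees, again of unrestricted size, have dimension
$$(1+o(1))\;2^{\binom m2}\sqrt{\frac{2\ln m}{m}}.$$
This is asymptotically the number of tournaments in which the Copeland rule has a tie. The upper bound holds for all monotone rules on tournaments. The lower bound comes from trees that satisfy the axioms on every tournament, elect a Copeland winner on almost every tournament, and break ties in a prescribed way.

## Introduction

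Procaccia, Zohar, Peleg and Rosenschein (2007; 2009) proposed learning as a method of designing voting trees. A designer names the winners of sample elections, and an algorithm finds a tree that generalizes from the answers. One of their motivations is a designer who wants a rule with certain desirable properties. Their bounds, however, make no use of such properties. This paper determines how much the most common ones help.

### Voting Trees and Desiderata

Let $A$ be a set of $m$ alternatives. A *tournament* specifies, for each pair of distinct alternatives, which one beats the other; we write $a\succ b$ for the arc from the winner to the loser. The set $\mathcal T$ of tournaments has size $N=2^{\binom m2}$. A *rule* is a function $\mathcal T\to A$.

A *voting tree* is a binary tree with alternatives at its leaves, repetitions allowed. Each internal node takes the winner of the match between its children. The function computed at the root is a *tree rule*.

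To *raise* $w$ is to reverse one arc in which $w$ is beaten. A rule is *monotone* if the winner still wins after being raised. An alternative $b$ *covers* $a$ if $b$ beats $a$ and everything that $a$ beats. A rule is *uncovered* if its winner is never covered.

Uncovered rules are Pareto-efficient, because $b$ covers $a$ in the majority tournament whenever all voters prefer $b$ to $a$. They also elect a Condorcet winner when there is one, because it covers everybody else.

The *score* $d_w(T)$ is the number of alternatives that $w$ beats in $T$. The alternatives of maximum score are the *Copeland winners*.

### Automated Design under Axioms

Let $\mathcal M_m$ be the class of all monotone rules, and let $\mathcal E_m\subseteq\mathcal M_m$ be the class of monotone uncovered tree rules. We place no bound on the number of leaves. Put
$$K_m=2^{\binom m2}\sqrt{\frac{2\ln m}{m}}.$$
Our main result is that, as $m\to\infty$, both classes have generalized dimension $(1+o(1))K_m$.

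Thus the lower bound $2^{\lfloor m/2\rfloor-1}$ of Procaccia et al. can be raised to $(1-o(1))K_m$ using only trees that satisfy all three axioms. No family of monotone rules improves on this, even in the leading constant. Once monotonicity is imposed, efficiency and representability by a tree cause no further asymptotic loss.

We also determine the distribution-free sample complexity up to a constant factor for fixed confidence, and the logarithm of the number of rules up to a factor of $2+o(1)$.

The difficulty lies in the lower bound. The Copeland rule is monotone however its ties are broken, which suggests shattering the tournaments with ties. But for large $m$ no tree always elects a Copeland winner (Moulin 1986), although Procaccia et al. (2007) list Copeland among the implementable rules. A tree must therefore depart from Copeland somewhere, and it must remain monotone where it does so.

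### Related Work

Srivastava and Trick (1996) characterized the outcomes that a tree can produce on two tournaments. Horan (2012) proved that a pairwise condition characterizes implementation by agenda, building on the algebraic study of tournaments by Maróti (2002). These results allow winners to be prescribed freely on almost all tournaments. In particular, the dimension without axioms is $(1-o(1))N$, and we do not claim that fact as new. They give no guarantee of monotonicity, and we know of no earlier determination of the dimension under that axiom. Our Lemma 3 belongs to this line of work. Its proof is self-contained and uses ideas from Bulatov's (2006) treatment of 2-semilattices.

The classical monotone uncovered tree is the amendment tree (Shepsle & Weingast 1984; Banks 1985; Moulin 1986), which we use as a component. Fischer, Procaccia and Samorodnitsky (2011) and Iglesias, Ince and Loh (2014) study worst-case approximation of the Copeland score by trees, without a monotonicity requirement. Malinovsky and Moon (2022) proved that a random tournament has a unique Copeland winner with probability tending to one. We use moment estimates like theirs, and also obtain the asymptotic probability of a tie.

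## Preliminaries

All asymptotics are for $m\to\infty$. We write $n=m-1$.

**Definition 1** (Natarajan 1991). A class $\mathcal F$ of rules *shatters* $S\subseteq\mathcal T$ if there are $f,g\in\mathcal F$ such that:

1. $f(T)\ne g(T)$ for every $T\in S$;
2. for every $S_1\subseteq S$, some $h\in\mathcal F$ equals $f$ on $S_1$ and $g$ on $S\setminus S_1$.

The *generalized dimension* $D_G(\mathcal F)$ is the largest size of a shattered set.

In the PAC model, tournaments are drawn independently from an unknown distribution and labeled by a target in $\mathcal F$. The *sample complexity* is the number of examples needed to guarantee error at most $\epsilon$ with probability at least $1-\delta$. For dimension $d\ge2$, $\epsilon\le1/8$ and $\delta\le1/100$, it is $\Omega(d/\epsilon)$ (Ehrenfeucht et al. 1989; Natarajan 1991).

Call $U\subseteq\mathcal T$ *$w$-closed* if raising $w$ never leads out of $U$. A *boundary pair* of $U$ is a pair $(T,T')$ with $T\notin U$ and $T'\in U$, where $T'$ results from raising $w$ in $T$. Both of our bounds use the following standard identity for monotone Boolean functions.

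**Lemma 1.** *A $w$-closed set $U$ has exactly $\sum_{T\in U}(2d_w(T)-n)$ boundary pairs.*

*Proof.* There are $\sum_{T\in U}d_w(T)$ raisings of $w$ that end in $U$. There are $\sum_{T\in U}(n-d_w(T))$ that start in $U$, and all of these end in $U$. ∎

## Learnability of Monotone Voting Trees

In this section we prove the lower bound.

**Theorem 1.** *$D_G(\mathcal E_m)\ge(1-o(1))K_m$. The shattering can be done by rules that each elect a Copeland winner on all but an $O(\ln^2m/m)$ fraction of tournaments.*

We first develop two tools for building trees. We then define the rules, show that they are tree rules, verify the axioms, and count the shattered tournaments.

### Two Tools

Write $f\cdot g$ for the rule that plays the winner of $f$ against the winner of $g$, with $a\cdot a=a$. Products associate to the left, and an alternative also denotes a constant rule. The tree rules are the rules generated from the constants by this product.

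Write $f\le g$ on $Y\subseteq\mathcal T$ if $f\cdot g=g$ on $Y$. This relation need not be transitive, but $f\le f\cdot g$ always holds.

The *chain* of a list of alternatives is formed by scanning the list and appending each entry that beats everything appended so far. Its last member is its *top*. Let $\langle f_1,\dots,f_r\rangle$ be the rule that elects the top of the chain of $f_1(T),\dots,f_r(T)$. A set inside the brackets is listed in a fixed order. This is the amendment rule, and the following properties are well known.

**Lemma 2.**

*(a) An entry equal to an earlier entry is never appended.*

*(b) No listed alternative covers the top.*

*(c) For a fixed list of alternatives, raising the top leaves the chain unchanged.*

*(d) If $f_1,\dots,f_r$ are tree rules, then $\langle f_1,\dots,f_r\rangle=f_r\cdot t_1\cdots t_p$ for some tree rules $t_i$.*

*Proof.* For (a), the earlier copy either is in the chain or failed to beat a member of it.

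For (b), an alternative covering the top beats the whole chain. It is therefore not in the chain, yet it would have been appended.

For (c), decisions before the top is scanned are unaffected. The top is still appended, and later entries are still rejected.

For (d), use induction and the identity $\langle f_1,\dots,f_r\rangle=\langle f_2\cdot f_1,\dots,f_r\cdot f_1\rangle$. The right side keeps the entries that beat $f_1(T)$. It replaces the others by $f_1(T)$, which blocks none of the kept entries. ∎

Call a tree rule $B$ *absorbing* if, for every tree rule $f$, there are tree rules $t_i$ with $f\cdot t_1\cdots t_p=B$. If $B$ is absorbing, so is $B\cdot t$ for every tree rule $t$. The rule $\langle A\rangle$ is absorbing by Lemma 2(a) and (d), since $\langle A,f\rangle=\langle A\rangle$.

A tournament $H$ on a set $J$ with $|J|\ge3$ is *flexible* if:

- each arc lies in a cyclic triangle; and
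- for each $Q\subset J$ with $2\le|Q|<|J|$, some member of $J\setminus Q$ beats one member of $Q$ and loses to another.

Such an $H$ is strongly connected. Given $J\subseteq A$, call an alternative *dominant* if it beats every member of $J$. Our second tool changes an absorbing rule on one set of tournaments and nowhere else.

**Lemma 3.** *Let $H$ be a flexible tournament on $J\subseteq A$. Let $\mathcal T_H$ consist of the tournaments that agree with $H$ on $J$ and have no dominant alternative. Suppose that a nonempty set $X\subseteq\mathcal T_H$ satisfies:*

$(*)$ *For each $T\in\mathcal T_H\setminus X$ there are a tree rule $u$ and distinct $a,b\in J$ such that $u=a$ throughout $X$ and $u(T)=b$.*

*Let $B$ be an absorbing tree rule. Let $\varphi$ be a tree rule with $j_0\le\varphi$ on $X$ for some $j_0\in J$. Then the rule equal to $\varphi$ on $X$ and to $B$ elsewhere is an absorbing tree rule.*

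*Proof.* A *word* is a sequence $i_1\dots i_p$ of members of $J$. Applying it to $f$ gives $f\cdot i_1\cdots i_p$.

For each $j\in J$ there is a word $\rho_j$ that takes every non-dominant alternative to $j$, in every tournament agreeing with $H$. First list $J$, after which the current winner lies in $J$. While two winners $a\succ b$ are possible, append $a$; this reduces the number of possible winners. Finally, append the vertices of a directed path from $j$ to the remaining winner, in reverse order.

Let $Y$ be disjoint from $X$, and let $g$ be a tree rule. Define $\Phi_Y(g)$ as the set of $j\in J$ for which some tree rule, denoted $[j,g]$, equals $j$ on $X$ and $g$ on $Y$. Call $g$ *full on $Y$* if $\Phi_Y(g)=J$. Call $Y$ *separated* if two tree rules agree on $Y$ and are constant on $X$, with distinct values in $J$.

*Step 1: if $g$ is full on $Y$ and $g\le g'$ on $Y$ for a tree rule $g'$, then $g'$ is full on $Y$.* If $\rho_j=i_1\dots i_p$, then $g'\cdot[i_1,g]\cdots[i_p,g]$ equals $j$ on $X$ and $g'$ on $Y$.

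*Step 2: if $Y$ is separated, some tree rule is full on $Y$.* For $j\in J$, the set $\Phi_Y(g\cdot j)$ contains $i\cdot j$ for every $i\in\Phi_Y(g)$. It is also closed under multiplication by members of $\Phi_Y(g)$, because $(g\cdot j)\cdot g=g\cdot j$.

By assumption, some $\Phi_Y(g)$ contains two elements $a\succ b$. Choose $c\in J$ with $b\succ c\succ a$. Then $\Phi_Y(g\cdot c)$ contains $a\cdot c=c$, $b\cdot c=b$ and $b\cdot a=a$, which form a cyclic triangle.

Now suppose that some $\Phi_Y(g)$ contains a strongly connected set $Q\ne J$ with $|Q|\ge3$. Choose $j\in J\setminus Q$ and $a,b\in Q$ with $a\succ j\succ b$. Then $\Phi_Y(g\cdot j)$ contains $b\cdot j=j$ and $j\cdot a=a$. By closure and strong connectivity it contains all of $Q$. The set $Q\cup\{j\}$ is strongly connected, so we can continue until we reach $J$.

*Step 3: if $Y_1$ and $Y_2$ are separated, so is their union.* Let $u,v$ agree on $Y_1$ and have values $a\succ b$ on $X$. Let $g$ be full on $Y_2$; square brackets in this step refer to $Y_2$. Put $u'=u\cdot[b,g]$ and $v'=v\cdot[b,g]$, using the same rule $[b,g]$ in both.

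On $Y_2$ we have $g\le u'$ and $u'\le u'\cdot v'$. Two applications of Step 1 give a rule $y=[b,u'\cdot v']$. The rules $u'\cdot y$ and $v'\cdot y$ agree on $Y_1$, both equal $u'\cdot v'$ on $Y_2$, and have values $a,b$ on $X$.

*Step 4: $Y=\mathcal T\setminus X$ is separated.* By Step 3 it suffices to consider a single $T\notin X$.

- If $T$ reverses an arc $a\succ b$ of $H$, use $a\cdot b$ and $b$.
- If $T$ has a dominant alternative $s$, apply $\rho_a$ and $\rho_b$ to $s$, for any distinct $a,b\in J$.
- Otherwise, use the rule $u$ and the constant $b$ from $(*)$.

*Step 5: the construction.* By Steps 2 and 4, some tree rule is full on $Y$. As $B$ is absorbing, repeated use of Step 1 shows that $B$ is full on $Y$.

Choose tree rules $t_i$ with $B\cdot\varphi\cdot t_1\cdots t_r=B$, and put $v_i=B\cdot\varphi\cdot t_1\cdots t_i$. Each $v_i$ is full on $Y$, again by Step 1. With $\rho_{j_0}=i_1\dots i_p$, define
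$$B'=B\cdot[i_1,B]\cdots[i_p,B]\cdot\varphi\cdot[j_0,v_1]\cdots[j_0,v_r].$$
On $X$, the running product becomes $j_0$, then $\varphi$, and then stays unchanged. On $Y$, it passes through $B,\ B\cdot\varphi,\ v_1,\dots,v_r=B$. So $B'$ is the required rule. It is absorbing because it is obtained from $B$ by multiplying on the right. ∎

### The Rules

Fix a set $J$ of $q=\lceil\ln^2m\rceil$ *judges*, and call the members of $C=A\setminus J$ *candidates*. For a tournament $T$, let $H$ be its restriction to $J$, let $z=\langle J\rangle(T)$, and let $\mathrm{Dom}$ be the set of dominant candidates.

The *row* $R(c)$ of a candidate $c$ is the set of judges it beats. A set $R\subseteq J$ is *broad* if any two judges, possibly equal, are both beaten by some member of $R$. A candidate is:

- *broad* if its row is broad;
- a *challenger* if its row contains the whole chain of $J$;
- a *contender* if it is a broad challenger.

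For fixed $H$, enlarging a row preserves each of these properties.

The *penalty* of a broad candidate $c$ is
$$\pi(c)=|J\setminus R(c)|+\bigl|\{y\in C:\ y\text{ is broad},\ y\succ c,\ R(y)\not\subseteq R(c)\}\bigr|.$$
Let $M$ be the set of broad candidates of minimum penalty. Fix an order on the subsets of $J$, and let $L$ consist of those members of $M$ whose row comes first among the rows of members of $M$.

Call $T$ *generic* if $H$ is flexible, there are at least two challengers, every candidate is broad, and no candidate's row is contained in another's. In a generic tournament, $\mathrm{Dom}=\emptyset$ and $\pi(c)$ is the number of losses of $c$. So $M$ is the set of candidates with the highest score among candidates.

Let $S$ be the set of generic tournaments with $|M|\ge2$. This is the set we will shatter. Let $\chi$ choose an arbitrary member of $M$ for each $T\in S$. Define $h_\chi(T)$ by the first case that applies:

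1. If $H$ is not flexible, elect $\langle J,C\rangle$.
2. If $\mathrm{Dom}\ne\emptyset$, elect $\langle J,\mathrm{Dom}\rangle$.
3. If there is no contender, elect $\langle J,C\rangle$.
4. If there is exactly one contender, elect it.
5. Otherwise, elect $\chi(T)$ if $T\in S$, and $\langle L\rangle$ if $T\notin S$.

Generic tournaments fall under Case 5.

**Lemma 4.** *Every $h_\chi$ is a tree rule.*

*Proof.* We first build an absorbing rule that is correct in Cases 1 and 2.

Take $J$ as the whole set of alternatives, and fix $j\in J$. Starting from $\langle J\rangle$, apply Lemma 3 once for each flexible $H$, with $X=\{H\}$ and $\varphi=j_0=j$. Condition $(*)$ is vacuous here. We obtain a tree $p_j$ with leaves in $J$ that elects $j$ when $H$ is flexible and $z$ otherwise.

Return to $A$. Write $J=\{j_1,\dots,j_q\}$ and $C=\{c_1,\dots,c_{m-q}\}$, and set
$$\sigma(f)=f\cdot p_{j_1}\cdots p_{j_q},\qquad B=\langle J,\sigma(c_1),\dots,\sigma(c_{m-q})\rangle .$$
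If $H$ is not flexible, then $\sigma(c)=c\cdot z$. Replacing a candidate who loses to $z$ by $z$ does not affect the chain, so $B=\langle J,C\rangle$. If $H$ is flexible, then $\sigma(c)$ is $c$ for dominant $c$ and is a judge otherwise, so $B=\langle J,\mathrm{Dom}\rangle$.

For any tree rule $f$, the value of $\sigma(f)$ already occurs in the list defining $B$. Appending $\sigma(f)$ to the list therefore changes nothing, and Lemma 2(d) shows that $B$ is absorbing.

Now partition the tournaments of Cases 3–5 into classes. Two tournaments are in the same class if they have:

- the same $H$ and the same broad candidates;
- the same row for each broad candidate; and
- the same arcs between broad candidates with different rows.

The case that applies, the penalties, $M$ and $L$ are constant on a class. A generic tournament is alone in its class.

On each class $X$, therefore, $h_\chi$ coincides with a single tree rule $\varphi$, which is $\langle J,C\rangle$, a constant, or $\langle L\rangle$. Moreover, $j_0\le\varphi$ on $X$ for a fixed judge $j_0$. In Cases 3 and 4 take $j_0=z$. In Case 5 the winner has the same nonempty row throughout $X$, and any member of that row will do.

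To verify $(*)$, we associate a word $\tau_R$ with each broad set $R\ne J$. Choose a judge $y\notin R$. Begin by listing $R$. Next, append a word over $R$ that takes all judges to a single judge $i$; it exists because any two possible winners are beaten by a common member of $R$. Finally, append some $\ell\in R$ that beats both $i$ and $y$, and then append $y$.

The word $\tau_R$ takes a candidate with row exactly $R$ to $y$. A candidate whose row does not contain $R$ is eliminated in the first part, and the result is $\ell\neq y$.

Let $T\in\mathcal T_H\setminus X$. No row equals $J$ in $T$ or in $X$. Suppose that some candidate $c$ is broad in $T$, with row $R$, but is not broad on $X$. Its rows on $X$ cannot contain $R$, so applying $\tau_R$ to $c$ gives $(*)$.

Otherwise, either a candidate $c$ that is broad on $X$ has a different row in $T$, or $T$ reverses an arc between broad candidates $c,c'$ with different, unchanged rows. Put $e=c$ or $e=c\cdot c'$, respectively. The winner of $e$ has a fixed broad row $R$ on $X$ and a row $R'\ne R$ in $T$. If $R'\not\supseteq R$, apply $\tau_R$ to $e$. If $R'\supseteq R$, then $R'$ is broad and $R\not\supseteq R'$, so apply $\tau_{R'}$.

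Thus $(*)$ holds. Starting from $B$ and applying Lemma 3 to one class at a time gives $h_\chi$. ∎

**Lemma 5.** *Every $h_\chi$ is monotone and uncovered.*

*Proof.* Let $w=h_\chi(T)$, and let $T'$ result from raising $w$.

Suppose that $w$ is a judge. Then Case 1 or 3 applies, and no candidate enters the chain of $(J,C)$. By Lemma 2(c), this chain is the same in $T'$. So $T'$ has no challenger, and hence no dominant candidate and no contender. It falls under Case 1 or 3, and $w$ wins.

Suppose that $w$ is a candidate. Then $H$ and all other rows are unchanged. In Cases 1 and 2 the list is unchanged, and Lemma 2(c) applies. In the other cases, if $w$ becomes dominant, it is the only dominant candidate and wins. Assume that it does not.

In Case 3, either there is still no contender and Lemma 2(c) applies, or $w$ becomes the only contender. In Case 4, $w$ remains the only contender.

In Case 5, $T'$ also falls under Case 5 and has the same broad candidates. The penalty of $w$ does not increase, and no other penalty decreases. If $\pi(w)$ decreases, then $M$ becomes $\{w\}$ and $w$ wins.

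If $\pi(w)$ is unchanged, the reversed arc joins $w$ to a candidate $y$ that is not broad or has $R(y)\subseteq R(w)$. Then neither $T$ nor $T'$ is generic. Only $\pi(y)$ can change, and it can do so only if $R(y)\ne R(w)$, in which case $y\notin L$. So $L$ is unchanged and Lemma 2(c) applies. This proves monotonicity.

Now suppose that $y$ covers $w$ in $T$. In Cases 1 and 3, this contradicts Lemma 2(b). In Case 2, $w$ is dominant, so $y$ is dominant too, and we get the same contradiction.

In Cases 4 and 5, $w$ is broad, so every judge loses to some member of $R(w)$. Hence $y$ is a candidate, and $R(y)\supseteq R(w)$. In Case 4 this makes $y$ a second contender, which is impossible.

In Case 5, everything that beats $y$ also beats $w$, so everything counted in $\pi(y)$ is counted in $\pi(w)$. Thus $\pi(y)\le\pi(w)$, with strict inequality unless $R(y)=R(w)$. Since $w\in M$, the two rows are equal and $y\in M$. Then $T$ is not generic and $y\in L$, contradicting Lemma 2(b). ∎

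### Counting the Shattered Tournaments

Probabilities in this subsection refer to a uniformly random tournament.

**Lemma 6.** *A tournament is generic with probability $1-e^{-\Omega(\ln^2m)}$.*

*Proof.* The probability that $H$ is not flexible is at most
$$q^2(3/4)^{q-2}+\sum_{s=2}^{q-1}\binom qs2^{-(s-1)(q-s)}=e^{-\Omega(q)}.$$
To bound the sum, put $r=\min(s-1,q-s)$; the corresponding term is at most $q^{r+1}2^{-r(q-1)/2}$.

Some candidate fails to be broad with probability at most $mq^2(7/8)^{q-2}$. Some row is contained in another with probability at most $m^2(3/4)^q$.

Let $t=\lfloor\frac12\log_2m\rfloor$. The chain of $J$ is transitive, so it has at least $t$ members with probability at most $q^t2^{-\binom t2}=e^{-\Omega(\ln^2m)}$. Given any $H$ with a shorter chain, the candidates are challengers independently, each with probability at least $m^{-1/2}$. There are then fewer than two challengers with probability $e^{-\Omega(\sqrt m)}$. ∎

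**Lemma 7.** *Let $C\subseteq A$ with $|C|\ge m/2$. The maximum score among members of $C$ is attained at least twice with probability at least $(1-o(1))\sqrt{2\ln m/m}$.*

*Proof.* Let $\Delta$ be this maximum. Let $\kappa$ and $\kappa'$ count the members of $C$ with scores $\Delta$ and $\Delta-1$. Fix $0<\eta<1/6$, and put
$$\theta=\left\lceil \tfrac n2+\tfrac12\sqrt{2(1-\eta)n\ln m}\right\rceil .$$

Consider a sum of between $n-2$ and $n$ independent fair bits. By Stirling's formula and Hoeffding's inequality, it takes any given value that is at least $\theta-3$ with probability $O(m^{-3/2+\eta})$, and it is at least $\theta-3$ with probability $O(m^{-1+\eta})$. Stirling's formula also gives $\Pr[d_w\ge\theta]\ge m^{-1+\eta-o(1)}$.

Huber's (1963) inequality states that $\Pr[d_w<\theta\text{ for all }w\in C]\le\prod_{w\in C}\Pr[d_w<\theta]$. Hence
$$\Pr[\Delta<\theta]\le\exp(-m^{\eta-o(1)}).\tag{1}$$

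The scores of two or three alternatives are independent once we condition on the arcs among them. So the expected number of pairs $x\ne y$ with $d_x\ge\theta$ and $d_y\in\{d_x,d_x-1\}$ is $O(m^{-1/2+2\eta})$. The expected number of triples with a common score of at least $\theta$ is $O(m^{-1+3\eta})$. Together with (1), this gives
$$\Pr[\kappa\ge2]=o(1),\qquad \mathbb E[\kappa']=o(1),\qquad \mathbb E[\kappa\mathbf 1_{\kappa\ge3}]=o(m^{-1/2}).\tag{2}$$

For $w\in C$, let $U_w$ be the set of tournaments in which $w$ outscores every other member of $C$. This set is $w$-closed. A boundary pair $(T,T')$ of $U_w$ arises in one of two ways. Either $w$ is tied for the lead in $T$, or $w$ is one point behind a unique leader and the arc between them is reversed. Summing Lemma 1 over $w$, we get
$$\mathbb E[(2\Delta-n)\mathbf 1_{\kappa=1}]\le\mathbb E[\kappa(n-\Delta)\mathbf 1_{\kappa\ge2}]+\mathbb E[\kappa'].$$
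By (1) and (2), the left side is at least $(1-o(1))\sqrt{2(1-\eta)n\ln m}$, and the right side is at most $n\Pr[\kappa=2]+o(\sqrt m)$. Divide by $n$. Since $\eta$ can be arbitrarily small, the lemma follows. ∎

*Proof of Theorem 1.* Lemmas 6 and 7 give $|S|\ge(1-o(1))K_m$. Choose $\chi_0$ and $\chi_1$ that differ at every $T\in S$. By Lemmas 4 and 5, every $h_\chi$ belongs to $\mathcal E_m$, and it equals $\chi$ on $S$. So $h_{\chi_0}$ and $h_{\chi_1}$ witness that $S$ is shattered.

On a generic tournament, $h_\chi$ elects a Copeland winner unless all Copeland winners are judges. By symmetry, a uniformly chosen Copeland winner of a random tournament is uniform on $A$. The exception therefore has probability at most $q/m=O(\ln^2m/m)$. ∎

**Remark 1.** Some of these trees must be very large. Procaccia et al. (2007) bound the dimension of trees with at most $k$ leaves by $k(\log m+\log k)$, so shattering $S$ requires a tree with $\Omega(K_m/m^2)$ leaves. Their positive result for trees of polynomial size is unaffected.

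## Learnability of Arbitrary Monotone Rules

We now show that Theorem 1 is asymptotically optimal, even for rules that are neither tree rules nor uncovered.

**Theorem 2.** *$D_G(\mathcal M_m)\le(1+o(1))K_m$. Hence both $\mathcal E_m$ and $\mathcal M_m$ have dimension $(1+o(1))K_m$.*

All the results of this section rest on one lemma. Let $(U_w)_{w\in A}$ be pairwise disjoint sets of tournaments, where $U_w$ is $w$-closed. Call a pair $(T,w)$ *critical* if $T\notin U_w$ and all but at most $m^{3/4}$ of the ways of raising $w$ in $T$ lead into $U_w$.

**Lemma 8.** *There are at most $(2+o(1))K_m$ critical pairs, uniformly over all such families.*

*Proof.* The sets are disjoint, and $\max_w(2d_w-n)\ge0$ in every tournament. By Lemma 1, the total number of boundary pairs is therefore at most $N\,\mathbb E[\max_w(2d_w-n)]$.

Each $2d_w-n$ is a sum of $n$ independent random signs. By Jensen's inequality, for every $t>0$,
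$$\mathbb E\bigl[\max_w(2d_w-n)\bigr]\le\frac1t\ln\sum_w\mathbb E\,e^{t(2d_w-n)}\le\frac{\ln m}t+\frac{tn}2 .$$
The best choice of $t$ gives $\sqrt{2n\ln m}$.

By Hoeffding's inequality, at most $mNe^{-2\sqrt m}=o(K_m)$ pairs $(T,w)$ have $d_w(T)>n/2+m^{3/4}$. Every other critical pair accounts for at least $n/2-2m^{3/4}$ boundary pairs of $U_w$ that start at $T$. So the number of critical pairs is at most
$$\frac{N\sqrt{2n\ln m}}{n/2-2m^{3/4}}+o(K_m)=(2+o(1))K_m.\qquad∎$$

*Proof of Theorem 2.* Suppose that $f,g$ witness that $\mathcal M_m$ shatters a set $S$. Put $S_w=\{T\in S:w\in\{f(T),g(T)\}\}$. Let $U_w$ consist of the tournaments obtained from members of $S_w$ by raising $w$ one or more times. This set is $w$-closed.

We claim that the sets $U_w$ are disjoint. Suppose that a tournament $T''$ arises from $T\in S_x$ by raising $x$, and from $T'\in S_y$ by raising $y\ne x$. If $T=T'$, a reversed arc would be won by both $x$ and $y$ in $T''$. If $T\ne T'$, shattering gives a monotone rule that elects $x$ at $T$ and $y$ at $T'$. That rule would elect both at $T''$.

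Next, $S_w\cap U_w=\emptyset$. Otherwise some $T'\in S_w$ arises from a different $T\in S_w$ by raising $w$. Shattering gives a rule that elects $w$ at $T$ but not at $T'$, contrary to monotonicity.

Thus $(T,w)$ is critical whenever $T\in S_w$. There are exactly $2|S|$ such pairs, and Lemma 8 applies. ∎

**Remark 2.** Raising a Copeland winner makes it the unique Copeland winner, so every way of breaking Copeland ties gives a monotone rule. The tournaments with a tie are therefore shattered by $\mathcal M_m$. Theorem 2, together with Lemma 7 for $C=A$, shows that there are $(1+o(1))K_m$ of them.

The dimension also gives the correct order of the sample complexity.

**Theorem 3.** *For fixed $0<\delta\le1/100$ and all $0<\epsilon\le1/8$, both $\mathcal E_m$ and $\mathcal M_m$ have sample complexity $\Theta(K_m/\epsilon)$. Any learner that returns a monotone rule consistent with the examples attains this order.*

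*Proof.* The lower bound follows from Theorem 1. For the upper bound we use the leave-one-out argument of Haussler, Littlestone and Warmuth (1994).

Let $h$ be the target, and draw $T_1,\dots,T_{s+1}$. Call an index $i$ *exposed* if there is no $j\ne i$ such that $T_i$ arises from $T_j$ by raising $h(T_j)$ zero or more times. Let $U_w$ consist of the tournaments obtained by raising $w$ one or more times in some $T_j$ with $h(T_j)=w$.

The sets $U_w\subseteq h^{-1}(w)$ are disjoint, and the exposed indices give distinct critical pairs $(T_i,h(T_i))$. So at most $(2+o(1))K_m$ indices are exposed.

A monotone rule consistent with the first $s$ examples can err on $T_{s+1}$ only if $s+1$ is exposed. By symmetry, its expected error is at most $(2+o(1))K_m/(s+1)$. By Markov's inequality, $O(K_m/(\epsilon\delta))$ examples suffice. ∎

Finally, Procaccia et al. observe that there are doubly exponentially many tree rules. We estimate the number of monotone ones. This is an analogue of Dedekind's problem of counting monotone Boolean functions. As in Kleitman's (1969) work on that problem, the idea is that a few values of a monotone function determine most of the others.

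**Theorem 4.** $(1-o(1))K_m\le\log_2|\mathcal E_m|\le\log_2|\mathcal M_m|\le(2+o(1))K_m$.

*Proof.* Only the last inequality remains to be shown. Form $Z\subseteq\mathcal T$ by including each tournament independently with probability $m^{-2/3}$.

For $h\in\mathcal M_m$, let $\Lambda(T)$ be the set of alternatives $w$ such that $h$ elects $w$ on every member of $Z$ obtained from $T$ by raising $w$ once. This set contains $h(T)$, and it depends only on the restriction of $h$ to $Z$.

Apply Lemma 8 with $U_w=h^{-1}(w)$. Call $(T,w)$ *stray* if it is not critical and $w\in\Lambda(T)\setminus\{h(T)\}$. Any given pair is stray with probability at most $(1-m^{-2/3})^{m^{3/4}}\le e^{-m^{1/12}}$.

By Markov's inequality and averaging, we can fix $Z$ with $|Z|\le4Nm^{-2/3}$ such that at least half of all monotone rules have at most $4mNe^{-m^{1/12}}=o(K_m)$ stray pairs. These rules have at most $m^{|Z|}=2^{o(K_m)}$ different restrictions to $Z$. Each such restriction is shared by at most
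$$\prod_T|\Lambda(T)|\le2^{\sum_T(|\Lambda(T)|-1)}\le2^{(2+o(1))K_m}$$
monotone rules, because every pair counted in the sum is critical or stray. ∎

## Conclusions

We have determined the asymptotic dimension of monotone voting trees of unrestricted size. Monotonicity reduces the dimension by a factor of about $\sqrt{m/(2\ln m)}$, and Pareto efficiency and Condorcet consistency bring no further asymptotic reduction. For distribution-free automated design, these axioms therefore cannot replace the assumption that the target tree is small.

Our lower bound uses large trees and a distribution concentrated on ties. We have not determined the dimension of monotone trees with a given number of leaves, or their sample complexity under the uniform distribution. The factor of two in Theorem 4 also remains open.
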